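\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Be}{\operatorname{Beta}}
\newcommand{\Ga}{\operatorname{Gamma}}

\title{Unimodular eigenvalues of random palindromic pencils in anti-Hessenberg form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-preserving pole swapping cannot split off the eigenvalues of a palindromic pencil $A-\lambda A^*$ that lie on the unit circle. We count these eigenvalues when $A$ is an $n\times n$ anti-Hessenberg matrix with independent standard complex normal entries. Their mean number, which grows like $\sqrt{2n/\pi}$ for a full matrix, tends to $1+\pi/2$ for even $n$ and to $2+\pi/2$ for odd $n$. With high probability they are determined, up to an exponentially small error, by a central subpencil. Along each parity, the probability that a unitary congruence can make the pencil anti-triangular has a limit strictly between $0$ and $1$. The limiting mean is also found when $p$ anti-diagonals are allowed above the main one. As $p\to\infty$, the mean is asymptotic to $2p\erf(\sqrt{n/8}/p)$, uniformly in $n>p$.
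\end{abstract}

\section{Introduction}

Kressner, Schr\"oder, and Watkins \cite{KSW} showed how to chase bulges in a palindromic or alternating pencil without losing its structure. Mach, Steel, Vandebril, and Watkins \cite{MSVW} generalized this to pole swapping, building on the rational QZ algorithm \cite{CMV}. Both methods start from anti-Hessenberg form. In the palindromic case they remove eigenvalues in pairs $(\lambda,1/\overline{\lambda})$, and neither can remove a simple eigenvalue on the unit circle. We call the eigenvalues on the circle \emph{unimodular}.

The control problems that motivate these algorithms have no unimodular eigenvalues, under mild assumptions. However, the first experiment in \cite{MSVW} uses Gaussian random anti-Hessenberg matrices of order up to about $1600$, and nothing keeps the eigenvalues of such pencils off the circle. How many of them lie on it?

Questions of this type have been answered for full matrices. Edelman, Kostlan, and Shub \cite{EKS} counted the real eigenvalues of real Gaussian matrices and pencils. Such a mean for a pencil is a normalized volume of a set of singular matrices (see \cite{BK}), and Lerario and Lundberg \cite{LL} studied this volume for symmetric and Hermitian matrices. The mean always has order $\sqrt n$. A full complex Gaussian palindromic pencil of order $1600$ has about $32$ unimodular eigenvalues on average. We know of no corresponding result for the anti-Hessenberg pattern.

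In this paper we show that the anti-Hessenberg answer is bounded. The mean tends to $1+\pi/2$ or $2+\pi/2$, according as $n$ is even or odd. We treat all patterns between anti-Hessenberg and full by allowing $p$ anti-diagonals above the main one. Theorem~\ref{thm:mean} gives the limit for each fixed $p$, and Theorem~\ref{thm:cross} gives the transition to the square-root law as $p$ grows. Theorem~\ref{thm:loc} shows that, for fixed $p$, the unimodular eigenvalues come from the middle of the pencil and their number has a limiting distribution along each parity. Theorem~\ref{thm:prob} shows that for $p=1$ a complete reduction to anti-triangular form is possible with probability bounded away from both $0$ and $1$.

The transition takes place at $p\approx\sqrt n$. This scale is familiar from random band matrices \cite{FM}, and Han \cite{Han} has recently established it for non-Hermitian Gaussian block band matrices. Our matrices are not banded, since everything below the anti-diagonal is filled in, and we use no results from that theory. We combine the Kac--Rice method with a row-by-row analysis like the one Viswanath and Trefethen \cite{VT} made for random triangular matrices. This leads to a random affine recursion of the beta--gamma kind studied in \cite{CL,Duf}.

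We restrict ourselves to circularly symmetric complex normal entries. The test matrices in \cite{MSVW} have the same zero pattern, but their real and imaginary parts have different variances, and our theorems are not claimed for that distribution.

\section{Basic definitions and facts}\label{sec:basic}

Let $1\le p\le n-1$. We say that $A\in\C^{n\times n}$ is \emph{$p$-anti-Hessenberg} if $a_{ij}=0$ whenever $i+j\le n-p$. Thus $p=1$ is the anti-Hessenberg form of \cite{MSVW}, and $p=n-1$ imposes no condition. Throughout the paper the remaining entries are independent \emph{standard complex normal} variables, meaning that their real and imaginary parts are independent $N(0,1/2)$. We write $N=N_{n,p}$ for the number of unimodular eigenvalues of $A-\lambda A^*$.

It is convenient to work with the Hermitian matrix
\[
H(\theta)=\frac{e^{-i\theta}A+e^{i\theta}A^*}{\sqrt2}=\cos\theta\,H(0)+\sin\theta\,H'(0).
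\]
It is singular exactly when $-e^{2i\theta}$ is an eigenvalue, so $N$ is the number of zeros of $\det H$ in $[0,\pi)$. The matrices $H(0)$ and $H'(0)$ are independent. Each is a GUE matrix (diagonal entries $N(0,1)$, off-diagonal entries standard complex normal) with the entries $i+j\le n-p$ erased. Since $e^{-i\theta}A$ has the same distribution as $A$, the process $H$ is \emph{stationary} in $\theta$.

The pencil $H(0)-\lambda\, iH'(0)$ is alternating, and each zero $\theta$ gives it the eigenvalue $i\tan\theta$. All of our counts therefore apply also to the purely imaginary eigenvalues of this Gaussian alternating pencil.

Almost surely the pencil is regular and its eigenvalues are simple. Indeed, the discriminant of the binary form $\det(\mu A-\lambda A^*)$ is a polynomial in the real and imaginary parts of the entries, and it is nonzero for the anti-diagonal matrix with $a_{j,n+1-j}=2^j$. Also, almost surely, no off-diagonal entry of $H(\theta)$ within the pattern vanishes for any real $\theta$, because $|a_{ij}|\ne|a_{ji}|$. We discard the exceptional events.

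The number $N$ measures what a structure-preserving method must leave behind. A deflation by unitary congruence exposes a pair $(\lambda,1/\overline\lambda)$ in the anti-diagonal corners. Since the eigenvalues are simple, this pair is not unimodular. Conversely, suppose $Ax=\lambda A^*x$ with $|\lambda|<1$. Then $x^*Ax=\lambda\,\overline{x^*Ax}$, so $x^*Ax=0$. A unitary matrix with first column proportional to $x$ and last column proportional to $A^*x$ now performs a deflation. Hence the smallest central block that such deflations can leave has order $N$, and $A$ is unitarily congruent to an anti-triangular matrix if and only if $N\le1$. This is standard; see \cite{MMMM,Meh}. Note that $N\equiv n\pmod 2$.

We will need the numbers
\[
c_j=4^{-j}\binom{2j}{j},\qquad d_q=\sum_{0\le j<q/2}c_j,\qquad \gamma=1-\frac1{(2p+1)^2}.
\]
They satisfy $d_{2j+1}=d_{2j+2}=(2j+1)c_j$ and $d_q\sim\sqrt{2q/\pi}$. The mean eigenvalue density of a $q\times q$ GUE matrix is
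\[
(2\pi)^{-1/2}e^{-t^2/2}\sum_{k<q}\mathrm{He}_k(t)^2/k!,
\]
where $\mathrm{He}_k$ are the monic Hermite polynomials \cite{Mehta}. It is bounded and continuous, and its value at $0$ is $d_q/\sqrt{2\pi}$. Each eigenvector of a GUE matrix is uniformly distributed, up to phase, and independent of the eigenvalues.

The letter $C$ denotes constants that depend only on $p$.

\section{Removing the zero block}

Let $m=\lfloor (n-p)/2\rfloor$ and $q=n-2m$, so that $q$ is $p$ or $p+1$. Then
\[
H(\theta)=\begin{bmatrix}0&X(\theta)\\ X(\theta)^*&Y(\theta)\end{bmatrix},
\]
where the zero block is $m\times m$, and $Y$ is a full GUE matrix independent of $X$. The nonzero entries of row $j$ of $X$ occupy the last $p+j$ positions. In particular, $X(\theta)$ has rank $m$ for every real $\theta$. If $q=p+1$, its first column is zero.

Let $P(\theta)$ be the orthogonal projector onto the null space of $X(\theta)$. Solving $K'=P'K$ from an orthonormal basis at $\theta=0$, we get a smooth matrix $K(\theta)$, depending only on $X$, whose $q$ columns are an orthonormal basis of this space and which satisfies $K^*K'=0$. Define
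\[
\Phi(\theta)=K(\theta)^*Y(\theta)K(\theta),
\]
and let $\mu_1(\theta)\le\dots\le\mu_q(\theta)$ be its eigenvalues. They are Lipschitz functions of $\theta$. Put $D=\operatorname{diag}(0_m,I_{n-m})$. If we complete $K$ to a unitary matrix and change basis accordingly, we find that
\begin{equation}\label{eq:det}
\det(H-tD)=(-1)^m\det(XX^*)\det(\Phi-tI).
\end{equation}
Thus the unimodular eigenvalues correspond to the zeros of the $\mu_i$.

For each fixed $\theta$, the matrix $\Phi(\theta)$ is a $q\times q$ GUE matrix independent of $X$. The size of the original pencil shows up only in how fast the null space turns. We measure this by
\[
u=\|K'(0)w\|^2,
\]
where $w$ is an independent, uniformly distributed unit vector in $\C^q$.

\begin{lemma}\label{lem:rice}
Given $\Phi(0)$'s eigenvalues, each $\mu_i'(0)$ is distributed as $\xi\sqrt{1+2u}$, where $\xi$ is $N(0,1)$ and independent of $u$. Moreover,
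\begin{equation}\label{eq:rice}
\E N=d_q\,\E\sqrt{1+2u}.
\end{equation}
\end{lemma}

\begin{proof}
At $\theta=0$, let $w_i$ be a unit eigenvector of $\Phi$ for $\mu_i$, and let $x=Kw_i$. Then
\[
\mu_i'=x^*Y'x+2\operatorname{Re}\,(x^*YK'w_i).
\]
Given $X$, the matrices $\Phi$, $K^*Y(I-P)$, and $Y'$ are independent, and $K'w_i$ is orthogonal to the range of $K$. So, given $X$ and $\Phi(0)$, the two terms are independent centered normal variables with variances $1$ and $2\|K'w_i\|^2$. Since $w_i$ is uniform and independent of $X$ and of the eigenvalues, the first claim follows.

Let $N^{(t)}$ count the pairs $(i,\theta)$ with $\theta\in[0,\pi)$ and $\mu_i(\theta)=t$. The left side of (\ref{eq:det}) is a trigonometric polynomial of degree at most $n$, so $N^{(t)}\le2n$ for all but finitely many $t$. Almost surely the zeros of $\det H$ are simple and $0$ is not among them, so $N^{(t)}=N$ for small $|t|$. By a change of variables,
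\[
\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}N^{(t)}\,dt=\frac1{2\epsilon}\sum_i\int_0^\pi \mathbf 1_{\{|\mu_i|<\epsilon\}}\,|\mu_i'|\,d\theta .
\]
Take expectations and let $\epsilon\to0$. The left side tends to $\E N$ by dominated convergence. By stationarity and the first claim, the right side tends to
$\pi\cdot(d_q/\sqrt{2\pi})\cdot\sqrt{2/\pi}\;\E\sqrt{1+2u}$.
\end{proof}

For a full matrix we have $m=0$ and $u=0$, and we recover the square-root law $\E N=d_n\sim\sqrt{2n/\pi}$.

\section{Following the null space}

To find the distribution of $u$, we impose the rows of $X$ one at a time. Each row brings one new equation and one new unknown.

Let $\K(t)$ be a smooth curve of $p$-dimensional subspaces, with orthogonal projectors $P(t)$. By its \emph{squared speed} at $t_0$ we mean the random variable $\|P'(t_0)x\|^2$, where $x$ is a uniformly chosen unit vector in $\K(t_0)$. If $x(t)\in\K(t)$ is any smooth curve through $x$, then $P'x=(I-P)x'$.

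\begin{lemma}\label{lem:step}
Let $\K(t)\subset\C^d$ be a random smooth curve of $p$-dimensional subspaces. Let $r(t)$ be a smooth row vector of length $d+1$, independent of $\K$. Suppose that $r(t_0)$ has independent standard complex normal entries and that $r'(t_0)$ is $\epsilon$ times an independent copy of $r(t_0)$, where $\epsilon\in\{0,1\}$. Define
\[
\K^+(t)=\{x\in\C\oplus\K(t): r(t)x=0\}.
\]
Then the squared speeds $y$ of $\K$ and $y^+$ of $\K^+$ at $t_0$ can be realized so that
\begin{equation}\label{eq:step}
y^+=\beta y+(\epsilon+\beta y)\,G/R,
\end{equation}
where $y$, $\beta\sim\Be(p,1)$, $G\sim\Ga(1)$, and $R\sim\Ga(p+1)$ are independent. Here $1-\beta$ is the squared modulus of the first entry of the chosen unit vector in $\K^+(t_0)$.
\end{lemma}

\begin{proof}
Let $\V(t)=\C\oplus\K(t)$, with projector $\Pi(t)$. We condition on $\K$ and evaluate everything at $t_0$. Write $r\Pi=\sqrt R\,v^*$, where $R\sim\Ga(p+1)$ and $v$ is a uniform unit vector in $\V$. The quantities $R$, $v$, $r(I-\Pi)$, and $r'$ are independent.

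Choose a unit vector $x$ uniformly in $\K^+=\V\cap v^\perp$. By unitary invariance, $x$ is uniform on the unit sphere of $\V$, and it is independent of $R$. Hence $x=(x_1,\sqrt\beta\,\hat x)$, where $\beta\sim\Be(p,1)$ and $\hat x$ is an independent uniform unit vector in $\K$. Put $y=\|P'\hat x\|^2$.

Extend $x$ to a smooth curve in $\K^+(t)$. The orthogonal complement of $\K^+$ is $\V^\perp\oplus\operatorname{span}\{v\}$. The component of $x'$ in $\V^\perp$ is $z=\Pi'x$, and $\|z\|^2=\beta y$. Differentiating $rx=0$ gives
\[
r'x+rz+\sqrt R\,v^*x'=0 .
\]
Given $\K$, $R$, $v$, and $x$, the number $r'x+rz$ is a centered circular complex normal variable with variance $\epsilon+\|z\|^2$, because $z\in\V^\perp$. Therefore $|v^*x'|^2=(\epsilon+\beta y)G/R$. Adding $\|z\|^2$ gives (\ref{eq:step}).
\end{proof}

Put $\alpha=R/(R+G)\sim\Be(p+1,1)$. Then (\ref{eq:step}) reads $1+y^+=(1+\beta y)/\alpha$ if $\epsilon=1$, and $y^+=\beta y/\alpha$ if $\epsilon=0$. The multiplier of $y$ satisfies
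\begin{equation}\label{eq:gamma}
\E\,\frac\beta\alpha=1,\qquad \E\sqrt{\frac\beta\alpha}=\frac{p}{p+\frac12}\cdot\frac{p+1}{p+\frac12}=\gamma<1 .
\end{equation}
These two identities explain the whole phenomenon. The mean of $u$ grows linearly with $m$, but (\ref{eq:rice}) involves a square root, and square roots are contracted.

Let $\K_j(\theta)\subset\C^{p+j}$ be the null space of the first $j$ rows of $X(\theta)$, restricted to the last $p+j$ coordinates, with $\K_0=\C^p$. By Lemma~\ref{lem:step}, its squared speed at $0$ is distributed as $y_j$, where
\begin{equation}\label{eq:rec}
y_0=0,\qquad 1+y_{j+1}=\frac{1+\beta_jy_j}{\alpha_j},
\end{equation}
and all of the $\alpha_j$ and $\beta_j$ are independent. The null space of $X$ is $\K_m$ if $q=p$, and $\C\oplus\K_m$ if $q=p+1$. So, in distribution,
\begin{equation}\label{eq:u}
u=y_m\quad(q=p),\qquad\qquad u=\beta_my_m\quad(q=p+1).
\end{equation}
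Since $\E\alpha^{-1}=1+1/p$, we have $\E y_j=j/p$, and $\E u=m/q$ in both cases.

Equations (\ref{eq:rice}), (\ref{eq:rec}), and (\ref{eq:u}) determine $\E N_{n,p}$ for all $n$ and $p$. For example, if $n=3$ and $p=1$, then $u$ has density $2(1+t)^{-3}$, and $\E N_{3,1}=\pi/2$.

\section{The mean number of unimodular eigenvalues}

We first keep $p$ fixed and let the pencil grow.

\begin{theorem}\label{thm:mean}
Fix $p\ge1$. The mean $\E N_{n,p}$ is nondecreasing along the even $n>p$ and along the odd $n>p$, and
\[
\E N_{n,p}=p+(n\bmod2)+\frac\pi2\,d_pd_{p+1}+O(\gamma^{n/2}).
\]
In particular, for anti-Hessenberg pencils the mean tends to $1+\pi/2$ for even $n$ and to $2+\pi/2$ for odd $n$, with error $O((8/9)^{n/2})$.
\end{theorem}

\begin{proof}
Let $G_a$ denote independent $\Ga(a)$ variables. We claim that the law of $G_{p+1}/G_1$ is stationary for the recursion in (\ref{eq:rec}). If $y$ has this law, then $\beta y$ has the law of $G_p/G_1$, so $(1+\beta y)^{-1}\sim\Be(1,p)$. The product of independent $\Be(1,p)$ and $\Be(p+1,1)$ variables is $\Be(1,p+1)$. This is also the law of $(1+y)^{-1}$, which proves the claim.

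Run the recursion with the same $\alpha_j$ and $\beta_j$ from an independent starting value $\hat y_0$ with the stationary law. Then
\[
0\le\hat y_m-y_m=\hat y_0\prod_{j<m}\frac{\beta_j}{\alpha_j}.
\]
The variable $\hat y_0$ has finite moments of all positive orders below $1$. Therefore
\begin{equation}\label{eq:moment}
\E u^{3/4}\le C
\end{equation}
for all $n$. By (\ref{eq:gamma}), replacing $y_m$ by $\hat y_m$ in (\ref{eq:u}) changes $\E\sqrt{1+2u}$ by at most $C\gamma^m$. Also, $y_{m+1}$ results from $m$ steps started at $y_1\ge0$, so it is stochastically larger than $y_m$. This gives the monotonicity.

It remains to evaluate the limit. In the stationary case $u$ is distributed as $G_a/G_1$, where $\{a,q\}=\{p,p+1\}$. Then $s=u/(1+u)$ has density $as^{a-1}$ on $(0,1)$, and $1+2u=(1+s)/(1-s)$. Thus
\[
\E\sqrt{1+2u}=a\int_0^1\frac{s^{a-1}(1+s)}{\sqrt{1-s^2}}\,ds=a(W_{a-1}+W_a),\qquad W_k=\int_0^{\pi/2}\sin^k\phi\,d\phi .
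\]
Wallis's formulas $W_{2j}=\pi c_j/2$ and $W_{2j+1}=1/((2j+1)c_j)$ show that this equals $a/d_a+\pi d_a/2$ for either parity of $a$. By (\ref{eq:rice}), the limiting mean is
\[
a\,\frac{d_q}{d_a}+\frac\pi2\,d_pd_{p+1}.
\]
If $p$ is odd, then $d_{p+1}=d_p$, and the first term is $a$. If $p$ is even, then $d_{p+1}/(p+1)=d_p/p$, and the first term is $q$. Since $q\equiv n\pmod2$, it equals $p+(n\bmod2)$ in both cases.
\end{proof}

\subsection*{From anti-Hessenberg to full}

The limit in Theorem~\ref{thm:mean} is about $2p$ for large $p$, whereas a full matrix gives $\sqrt{2n/\pi}$. To join the two regimes we need $\E\sqrt{y_m}$ for finite $m$. It turns out to be a damped version of the sum that defines $d_q$.

\begin{lemma}\label{lem:sqrt}
For all $p\ge1$ and $m\ge0$,
\[
\E\sqrt{y_m}=\omega\sum_{j<m}c_j\gamma^j,\qquad \omega=\frac{\sqrt\pi\,\Gamma(p+\frac12)}{2\,\Gamma(p+1)} .
\]
\end{lemma}

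\begin{proof}
We solve a difference equation for a Mellin transform, as is often done for exponential functionals \cite{Kuz}. Let $M_j(s)=\E y_j^s$. For $j\ge1$ we have $y_j\ge\alpha_{j-1}^{-1}-1$, and this lower bound has a bounded density. Together with $\E y_j=j/p$, this shows that $M_j$ is analytic in the strip $-1<\operatorname{Re}s<1$ and is $O(j)$ uniformly on closed substrips.

Given $\beta_jy_j=h$, the variable $y_{j+1}$ has density $(p+1)(1+h)^{p+1}(1+t)^{-p-2}$ on $t>h$. Integrate the derivative of $t^s(1+t)^{-p-1}$ over $(h,\infty)$, and then average over $h$, using $\E\beta_j^s=p/(p+s)$. For $0<\operatorname{Re}s<1$ we obtain
\begin{equation}\label{eq:M}
(p+1-s)M_{j+1}(s)-sM_{j+1}(s-1)=\frac{p(p+1)}{p+s}\,M_j(s),
\end{equation}
where $M_0(s)=0$.

Fix $0<z<1$, and put
\[
F(s)=(1-z)\sum_{j\ge1}z^{j-1}M_j(s),\qquad b=\tfrac12+(p+\tfrac12)\sqrt{1-\gamma z}>1 .
\]
Then $F(0)=1$. Since $(p+s)(p+1-s)-zp(p+1)=(b-s)(b-1+s)$, summing (\ref{eq:M}) gives
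\[
(b-s)(b-1+s)F(s)=s(p+s)F(s-1).
\]
The function
\[
F_0(s)=\frac{\Gamma(1+s)\,\Gamma(p+1+s)\,\Gamma(b-s)}{\Gamma(p+1)\,\Gamma(b+s)}
\]
satisfies the same equation, has $F_0(0)=1$, and is analytic and nonzero in the strip. Hence $F/F_0$ extends to an entire function of period $1$. On $|\operatorname{Re}s|\le1/2$ the function $F$ is bounded, and Stirling's formula gives $1/F_0(s)=O(e^{3\pi|\operatorname{Im}s|/2})$. This growth is slower than $e^{2\pi|\operatorname{Im}s|}$, so all nonconstant terms in the Fourier expansion of $F/F_0$ vanish. Thus $F=F_0$.

At $s=1/2$ this says that
\[
\sum_{j\ge0}z^j\bigl(M_{j+1}(\tfrac12)-M_j(\tfrac12)\bigr)=\frac{\Gamma(\frac32)\,\Gamma(p+\frac32)}{\Gamma(p+1)\,(b-\frac12)}=\frac{\omega}{\sqrt{1-\gamma z}} .
\]
Comparing coefficients completes the proof.
\end{proof}

\begin{theorem}\label{thm:cross}
As $p\to\infty$, uniformly in $n>p$,
\[
\E N_{n,p}=(1+o(1))\;2p\,\erf\Bigl(\frac{\sqrt{n/8}}{p}\Bigr).
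\]
\end{theorem}

\begin{proof}
Let $\eta=-\log\gamma\sim1/(4p^2)$. Since $c_j=(\pi j)^{-1/2}+O(j^{-3/2})$, comparison with an integral gives
\[
\sum_{j<m}c_j\gamma^j=\eta^{-1/2}\erf(\sqrt{\eta m})+O(1),
\]
with an absolute constant. We also have $\omega\sim\frac12\sqrt{\pi/p}$ and $\E\sqrt\beta\to1$. So, uniformly in $m$,
\begin{equation}\label{eq:sqrtu}
\E\sqrt u=(1+o(1))\sqrt{\pi p}\,\erf\Bigl(\frac{\sqrt m}{2p}\Bigr)+O(p^{-1/2}).
\end{equation}
By passing to subsequences, we need only consider two cases. In both, $d_q\sim\sqrt{2p/\pi}$.

Suppose $m/p\to\infty$. Then $n\sim2m$, and (\ref{eq:sqrtu}) shows that $\E\sqrt u\to\infty$. Since $\sqrt{2u}\le\sqrt{1+2u}\le1+\sqrt{2u}$, we get $\E N\sim\sqrt2\,d_q\E\sqrt u$, which is the claim.

Now suppose $m/p$ is bounded. Then (\ref{eq:sqrtu}) gives $(\E\sqrt u)^2=m/p+o(1)$, while $\E u=m/q$. Two applications of Jensen's inequality yield
\[
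\sqrt{1+2(\E\sqrt u)^2}\le\E\sqrt{1+2u}\le\sqrt{1+2\,\E u}.
\]
Hence $\E N\sim\sqrt{2(p+2m)/\pi}\sim\sqrt{2n/\pi}$. This is again the claim, because now $\sqrt n/p\to0$.
\end{proof}

Remark: A pencil with $p\gg\sqrt n$ therefore has, to leading order, as many unimodular eigenvalues on average as a full one. For $1\ll p\ll\sqrt n$ each additional anti-diagonal accounts for about two of them.

\section{Localization in the middle of the pencil}

Let $p<k\le n$ with $k\equiv n\pmod2$. Deleting the first and last $(n-k)/2$ rows and columns of $A$ leaves the \emph{central submatrix} $\tilde A$ of order $k$. It is again a Gaussian $p$-anti-Hessenberg matrix. We mark all of the quantities associated with it by a tilde.

\begin{theorem}\label{thm:loc}
With probability at least $1-C\gamma^{k/32}$, the pencils $A-\lambda A^*$ and $\tilde A-\lambda\tilde A^*$ have the same number of unimodular eigenvalues, and these can be paired off at distances of at most $C\gamma^{k/32}$. The constant $C$ depends only on $p$.
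\end{theorem}

\begin{proof}
Let $j=(n-k)/2$ and $l=m-j$, so $l$ is the order of the zero block of $\tilde H$, and $l\ge(k-p-1)/2$. We append $j$ zeros to the null vectors of $\tilde X$. With this convention $\tilde\Phi=\tilde K^*Y\tilde K$, with the same $Y$ as in $\Phi$. By stationarity it suffices to treat the zeros in $J=[-\pi/4,\pi/4]$, which is half of a period. Let $N_J$ and $\tilde N_J$ count them.

\emph{The null spaces are close.} Fix $\theta$. Both null spaces arise by imposing rows $j+1,\dots,m$ of $X(\theta)$, one starting from $\K_j(\theta)$ and the other from $\C^p\oplus0\subset\C^{p+j}$. Rotating through the principal angles, we join these two starting spaces by a smooth curve on $0\le t\le1$ whose squared speed is at most $\pi^2/4$. This curve depends only on the first $j$ rows.

Impose the remaining $l$ rows along the whole curve. They do not depend on $t$, so Lemma~\ref{lem:step} applies with $\epsilon=0$. By (\ref{eq:gamma}), the square root of the final squared speed has mean at most $\frac\pi2\gamma^l$ at every $t$. For any curve of $p$-dimensional subspaces, some unit vector $v$ in the subspace satisfies $\|P'x\|\ge\|P'\|\,|v^*x|$ for all $x$ in the subspace. The average of $|v^*x|$ over unit vectors $x$ is at least $1/p$. Integrating over $t$, we obtain
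\[
\E\|P(\theta)-\tilde P(\theta)\|\le\tfrac\pi2\,p\,\gamma^l .
\]

\emph{The functions $\mu_i$ and $\tilde\mu_i$ are close.} Still for fixed $\theta$, principal vectors give orthonormal bases $U$ and $\tilde U$ of the two null spaces with $\|U-\tilde U\|\le2\|P-\tilde P\|$. They depend only on $X$, and given $X$ the mean of $\|U^*YU-\tilde U^*Y\tilde U\|_F$ is at most $2q\|U-\tilde U\|$. By Weyl's inequality, $f_i=\mu_i-\tilde\mu_i$ satisfies $\E|f_i(\theta)|\le C\gamma^l$. By Lemma~\ref{lem:rice} and (\ref{eq:moment}), we also have $\E|f_i'(\theta)|^{3/2}\le C$.

Averaging over subintervals of length $h\le1$ and applying H\"older's inequality, we get
\[
\sup_J|f_i|\le\frac1h\int_J|f_i|+h^{1/3}\Bigl(\int_J|f_i'|^{3/2}\Bigr)^{2/3}.
\]
The choice $h=\gamma^{3l/4}$ gives $\E\sup_J|f_i|\le C\gamma^{l/4}$. Put $\delta=\gamma^{l/8}$. Outside an event of probability at most $C\delta$,
\begin{equation}\label{eq:close}
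\max_i\,\sup_J|\mu_i-\tilde\mu_i|<\delta/\sqrt2 .
\end{equation}

\emph{The zeros of the small pencil persist.} Consider the real polynomial
\[
\Delta_t(s)=\det\bigl(\tilde H(0)-t\tilde D+s\tilde H'(0)\bigr),
\]
which almost surely has degree $k$ in $s$ for every $t$. By (\ref{eq:det}), its roots $s=\tan\theta\in[-1,1]$ correspond to the solutions of $\tilde\mu_i(\theta)=t\cos\theta$ in $J$. Let $\Psi(t)$ be its discriminant times $\Delta_t(1)\Delta_t(-1)$. This is a polynomial in $t$ of degree at most $2k^2$, and almost surely $\Psi(0)\neq0$.

We now average over a scalar shift, as in Wegner's estimate \cite{Weg}. Write $\tilde Y(0)$ as a traceless matrix plus $\tau I$. The variable $\tau$ is normal with variance $1/(k-l)$, it is independent of everything else in $\tilde H$, and it merely translates the roots of $\Psi$. So, outside an event of probability at most $2k^{5/2}\delta$, the polynomial $\Psi$ has no root in $[-\delta,\delta]$.

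Assume this, together with (\ref{eq:close}). As $t$ runs through $[-\delta,\delta]$, the roots of $\Delta_t$ stay simple and cannot enter or leave $(-1,1)$. Each zero of a function $\tilde\mu_i$ in $J$ thus moves continuously, keeps its index $i$, and sweeps out an interval. On this interval $|\tilde\mu_i|\le\delta$. At its endpoints $\tilde\mu_i$ has opposite signs and modulus at least $\delta/\sqrt2$. Intervals with the same index are disjoint, because $\theta$ and $i$ determine $t$. By (\ref{eq:close}), each interval contains a zero of $\mu_i$. Zeros with different indices are distinct, since the zeros of $\det H$ are simple. We conclude that $N_J\ge\tilde N_J$ outside an event of probability at most $Ck^{5/2}\delta$.

\emph{There are no other zeros.} By stationarity and Theorem~\ref{thm:mean},
$\E(N_J-\tilde N_J)=\frac12\E(N-\tilde N)\le C\gamma^l$. Since $\tilde N_J\le k$,
\[
\E|N_J-\tilde N_J|=\E(N_J-\tilde N_J)+2\,\E(\tilde N_J-N_J)^+\le Ck^{7/2}\delta .
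\]
This also bounds $\Prob(N_J\ne\tilde N_J)$. When the counts agree, the intervals above pair off all of the zeros.

Finally, the GUE density is bounded, so the set of $\theta\in J$ at which some $|\tilde\mu_i|\le\delta$ has expected length at most $C\delta$. Hence all of the intervals are shorter than $\delta^{1/2}$, except with probability $C\delta^{1/2}$. Both $k^{7/2}\delta$ and $\delta^{1/2}$ are at most $C\gamma^{k/32}$.
\end{proof}

We have not tried to optimize the exponent $1/32$. Since $\tilde N\le k$, the theorem gives a tail bound that is uniform in $n$. It also shows that the laws of $N_{n,p}$ along each parity form a Cauchy sequence in total variation.

\begin{corollary}\label{cor:law}
Fix $p$. Then $\Prob(N_{n,p}>k)\le C\gamma^{k/32}$ for all $n>p$ and all $k\ge0$. Along the even $n$, and along the odd $n$, the variable $N_{n,p}$ converges in distribution, with convergence of all moments.
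\end{corollary}

\section{The probability of a complete reduction}

We return to anti-Hessenberg pencils. By Section~\ref{sec:basic}, an anti-triangular form exists exactly when $N\le1$. The following theorem is about the existence of that form, and it does not depend on any shifting strategy.

\begin{theorem}\label{thm:prob}
Let $p=1$. The probability that $A$ is unitarily congruent to an anti-triangular matrix converges along the even $n$ and along the odd $n$. Both limits lie strictly between $0$ and $1$.
\end{theorem}

\begin{proof}
The limits exist by Corollary~\ref{cor:law}. They are less than $1$, because both limiting means exceed $1$. We must bound $\Prob(N\le1)$ away from zero. The idea is that a single large entry near the center is enough to force $N\le1$.

Let $n\ge3$. The space $\K_m(\theta)$ is spanned by a smooth unit vector $x(\theta)$ with $x^*x'=0$. We have $K=x$ if $n$ is odd and $K=\operatorname{diag}(1,x)$ if $n$ is even. Put $\kappa(\theta)=|x_1(\theta)|^2$, a function of period $\pi$. We call a family of random variables \emph{tight} if it is bounded in probability, uniformly in $n$.

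First we show that $1/\min\kappa$ is tight. For $p=1$ the squared speeds are determined by the curves, so $y_m=\|x'(0)\|^2$. In the last application of Lemma~\ref{lem:step}, the variable $\kappa(0)=1-\beta$ is uniform on $(0,1)$, and
\[
y_m\le y_{m-1}+(1+y_{m-1})G/R .
\]
The right side is independent of $\beta$, and its square root has bounded mean. By stationarity,
\[
\E\bigl[\|x'(\theta)\|\,\mathbf 1_{\{|x_1(\theta)|\le2\epsilon\}}\bigr]\le C\epsilon^2 .
\]
If $\min|x_1|<\epsilon$, then either $|x_1(0)|<2\epsilon$, or $|x_1|$ crosses the interval $[\epsilon,2\epsilon]$. In the second case $\int_0^\pi\|x'\|\mathbf 1_{\{|x_1|\le2\epsilon\}}\,d\theta\ge\epsilon$. Markov's inequality gives $\Prob(\min|x_1|<\epsilon)\le C\epsilon$, as required.

Next, $\E\|x'(\theta)\|\le C$, so the entries of $\Phi(\theta)$ and $\Phi'(\theta)$ have bounded mean modulus. Setting one entry of the trailing block of $A$ to zero replaces them by conditional expectations, which obey the same bounds. The suprema and total variations of all of these entries of $\Phi$ on $[0,\pi]$ are therefore tight. So is the total variation of $\kappa$, since $|\kappa'|\le2\|x'\|$.

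\emph{Even $n$.} Now $\Phi$ is $2\times2$. Let $a=a_{m+1,m+2}$. The diagonal entries of $\Phi$ do not involve $a$, and
\[
\Phi_{12}=2^{-1/2}e^{-i\theta}a\,x_1+g(\theta),
\]
where $g$ does not involve $a$. The variable
\[
Z=\sqrt{2/\min\kappa}\;\sup_{[0,\pi]}\bigl(|g|+|\Phi_{11}\Phi_{22}|^{1/2}\bigr)
\]
is tight and independent of $a$. If $|a|>Z$, then $\det\Phi<0$ on $[0,\pi]$, and $N=0$. Thus $\Prob(N=0)\ge\E e^{-Z^2}$, which is bounded away from zero.

\emph{Odd $n$.} Now $\Phi$ is a scalar. Write $\sqrt2\,a_{m+1,m+1}=\rho e^{i\phi}$. Then
\[
\Phi(\theta)=\kappa(\theta)\bigl(\rho\cos(\theta-\phi)+g(\theta)\bigr),
\]
where $\rho$, $\phi$, and $g$ are independent, $\phi$ is uniform, and $\Prob(\rho>t)=e^{-t^2/2}$. The variable $V=\int_0^\pi|g'|$ is tight by the preceding bounds. Since $g(\theta+\pi)=-g(\theta)$, we have $|g|\le V/2$.

Suppose $\rho>V$. The $2N$ zeros of $\Phi$ modulo $2\pi$ satisfy $\theta-\phi\equiv\pm\arccos(-g(\theta)/\rho)$, and the shift $\theta\mapsto\theta+\pi$ exchanges the two signs. So $N$ is the number of solutions of
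\[
\theta-\arccos(-g(\theta)/\rho)\equiv\phi\pmod{2\pi}.
\]
Its average over $\phi$ is
\[
\frac1{2\pi}\int_0^{2\pi}\Bigl|1-\frac{g'}{\sqrt{\rho^2-g^2}}\Bigr|\,d\theta\le1+\frac{2V}{\sqrt3\,\pi\rho}<\frac32 .
\]
As $N$ is odd, it equals $1$ with conditional probability at least $3/4$. Thus $\Prob(N=1)\ge\frac34\,\E e^{-V^2/2}$, which is also bounded away from zero.
\end{proof}

\section{Conclusions}

For standard complex normal entries, the anti-Hessenberg form changes the number of unimodular eigenvalues from order $\sqrt n$ to order one. However large the pencil is, unitary structure-preserving deflation can reduce it to a central block whose mean order is at most $1+\pi/2$ or $2+\pi/2$. That block nevertheless has order at least two with probability bounded away from zero, so a code that is to handle such pencils needs some provision for it. With $p$ anti-diagonals above the main one, the square-root law returns once $p\gg\sqrt n$.

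We have not evaluated the two limiting probabilities in Theorem~\ref{thm:prob}. It also remains open whether the mean stays bounded for real entries, or for the non-circular entries used in \cite{MSVW}.

\begin{thebibliography}{99}

\bibitem{BK} C.~Beltr\'an and K.~Kozhasov, \emph{The real polynomial eigenvalue problem is well conditioned on the average}, arXiv:1802.07493.

\bibitem{CMV} D.~Camps, K.~Meerbergen, and R.~Vandebril, \emph{A rational QZ method}, SIAM J. Matrix Anal. Appl., 40 (2019).

\bibitem{CL} J.-F.~Chamayou and G.~Letac, \emph{Explicit stationary distributions for compositions of random functions and products of random matrices}, J. Theoret. Probab., 4 (1991).

\bibitem{Duf} D.~Dufresne, \emph{Algebraic properties of beta and gamma distributions, and applications}, Adv. in Appl. Math., 20 (1998).

\bibitem{EKS} A.~Edelman, E.~Kostlan, and M.~Shub, \emph{How many eigenvalues of a random matrix are real?}, J. Amer. Math. Soc., 7 (1994).

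\bibitem{FM} Y.~V.~Fyodorov and A.~D.~Mirlin, \emph{Scaling properties of localization in random band matrices: a $\sigma$-model approach}, Phys. Rev. Lett., 67 (1991).

\bibitem{Han} Y.~Han, \emph{Poisson and Ginibre statistics for non-Hermitian Gaussian block band matrices}, arXiv:2612.04018.

\bibitem{KSW} D.~Kressner, C.~Schr\"oder, and D.~S.~Watkins, \emph{Implicit QR algorithms for palindromic and even eigenvalue problems}, Numer. Algorithms, 51 (2009).

\bibitem{Kuz} A.~Kuznetsov, \emph{On the distribution of exponential functionals for L\'evy processes with jumps of rational transform}, Stochastic Process. Appl., 122 (2012).

\bibitem{LL} A.~Lerario and E.~Lundberg, \emph{Gap probabilities and applications to geometry and random topology}, arXiv:1309.5661.

\bibitem{MSVW} T.~Mach, T.~Steel, R.~Vandebril, and D.~S.~Watkins, \emph{Pole-swapping algorithms for alternating and palindromic eigenvalue problems}, arXiv:1906.09942.

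\bibitem{MMMM} D.~S.~Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann, \emph{Numerical methods for palindromic eigenvalue problems: computing the anti-triangular Schur form}, Numer. Linear Algebra Appl., 16 (2009).

\bibitem{Meh} C.~Mehl, \emph{Anti-triangular and anti-$m$-Hessenberg forms for Hermitian matrices and pencils}, Linear Algebra Appl., 317 (2000).

\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{VT} D.~Viswanath and L.~N.~Trefethen, \emph{Condition numbers of random triangular matrices}, SIAM J. Matrix Anal. Appl., 19 (1998).

\bibitem{Weg} F.~Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B, 44 (1981).

\end{thebibliography}

\end{document}
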